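# Whitening long range dependent random fields: the shape of the window and a barrier at memory exponent one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X=C_N^{1/2}ZR_T^{1/2}$ be a complex Gaussian data matrix whose rows sample a stationary field on $\mathbb Z^d$, $d\ge2$, in a dilate $T\Omega$ of a convex body. The spectral density is of order $|\theta|^{-a}$ with $0\le a<d$. For time series, Tian and Yao proved that the diagonally averaged estimator $\hat R_T$ satisfies $\|R_T^{-1/2}\hat R_TR_T^{-1/2}-I\|\to0$ once $N$ exceeds a power of $\log T$. We study when this survives for fields. For $a\le1$ we find the required $N$ for every convex window, up to logarithms. It is polylogarithmic for the cube, $T^{(d-1)/2}$ for the ball and $T^{d-1}$ for the simplex. For $a>1$ every convex window requires a power of $T$, and for the cube the exact exponent is $\max(a-1,2a-4)$. Averaging can therefore be worse than ignoring stationarity. Finally, the loss caused by the window affects all estimators, whereas for the three windows above a weighted average removes the loss caused by memory.

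## 1. Introduction

Measurements from many sensors are usually correlated both across sensors and along the coordinate on which they are sampled. Spectral methods aimed at the first correlation require that the second be removed. In the separable model $X=C_N^{1/2}ZR_T^{1/2}$, one multiplies $X$ by $\tilde R^{-1/2}$ for some estimator $\tilde R$ of $R_T$. The quality of this whitening is measured by the ratio error
$$\operatorname{err}(\tilde R):=\|R_T^{-1/2}\tilde RR_T^{-1/2}-I\|.$$

For a stationary time series, $R_T$ is Toeplitz. An unbiased estimator $\hat R_T$ is obtained by averaging $N^{-1}X^*X$ along its diagonals. Vinogradova, Couillet and Hachem [16] proved its consistency for summable covariances and $N\asymp T$. Tian and Yao [13] treated spectral densities with a pole of order $a\in(0,1)$, and showed that $\operatorname{err}(\hat R_T)\to0$ as soon as $N\gg\log^3T$.

The range $a<1$ in [13] is also the range in which the pole is integrable. On the line, one cannot tell whether the number 1 is a limit of the estimator or merely the dimension. The line also offers only one convex observation window. This suggests the following question.

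*For a field on $\mathbb Z^d$, where $a$ can be any number below $d$, which exponents and which windows allow ratio consistency with polylogarithmically many rows?*

We show that the limit stays at $a=1$ in every dimension. Below this limit the error is governed by the largest row sum of the analogue of the matrix $B_T=(1/(T-|i-j|))$ of [13], and this sum depends strongly on the window. The table gives $N\,\mathbb E\operatorname{err}^2$ for large $N$, up to logarithmic factors.

| window | $\hat R_T$, $a\le1$ | $\hat R_T$, $a>1$ | minimax, any $a<d$ |
|---|---|---|---|
| cube | $1$ | $T^{\max(a-1,\,2a-4)}$ | $1$ |
| ball | $T^{(d-1)/2}$ | at least $T^{(d-1)/2}$ | $T^{(d-1)/2}$ |
| simplex | $T^{d-1}$ | at least $T^{d-1}$ | $T^{d-1}$ |

For lattice polytopes we answer the question completely. In the plane, polylogarithmically many rows suffice if and only if $a\le1$ and every side of the polygon is parallel to another side.

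Most work on Toeplitz estimation concerns one dimension and the unnormalized spectral norm [3, 7, 10, 11]. The closest to ours is [7], where the sum of the reciprocal lag multiplicities controls the error for sparse subsets of the line. For fields, Guyon [8] used unbiased autocovariances to remove edge bias in parameter estimation. Dahlhaus and Künsch [5] pointed out their lack of positivity and proposed tapers. We know of no earlier result on the ratio error for long range dependent fields.

**Main contributions.** The proof in [13] compares an estimated spectral density with the true one at each frequency. We instead replace $R_T^{-1/2}$ by finite differences, and expand the differences of $\hat R_T$ by a discrete Leibniz rule. Convexity shows that the multiplicity of a lag varies quickly only when the lag is estimated from a thin boundary layer. Such a layer carries little low frequency energy, and the two effects balance at $a=1$. Beyond that value we construct, in any convex window, test vectors on which the estimator fails.

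The probabilistic tools are standard, and the upper bound for $a=0$ follows directly from them. We do not optimize powers of the logarithm.

**Notations.** The constant $K$ may change from line to line. It depends only on $d$, $a$, $\Omega$ and the constant $K_0$ below. We write $A\lesssim B$ for $A\le KB$, and $A\asymp B$ if also $B\lesssim A$. We write $A\lessapprox B$ for $A\le K\log^K(NT)\,B$. The Euclidean and operator norms are $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. Frequency integrals use the normalized measure on $[-\pi,\pi]^d$, and $\hat u(\theta)=\sum_tu_te^{-it\cdot\theta}$. The ball with centre $z$ and radius $\varrho$ is $B(z,\varrho)$. The integer $T$ is always large, and we often drop it as a subscript.

**Organization.** Section 2 states the results, Section 3 applies them to whitening, and Section 4 contains the proofs.

## 2. The model and main results

**The model and assumptions.** Fix $d\ge2$ and $K_0\ge2$. Let $X=C_N^{1/2}ZR_T^{1/2}$ under the following assumptions.

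**A1** The columns are indexed by $\Lambda=T\Omega\cap\mathbb Z^d$, where $\Omega$ is a fixed compact convex set containing a ball $B(z_0,4c_0)$.

**A2** The entries of $Z$ are i.i.d. standard complex Gaussian.

**A3** $C_N$ is deterministic and nonnegative definite, with $\operatorname{tr}C_N=N$, $\operatorname{tr}C_N^2\le K_0N$ and $\|C_N\|\le K_0\log T$.

**A4** $R_T=(r_{s-t})_{s,t\in\Lambda}$ with $r_k=\int f(\theta)e^{ik\cdot\theta}d\theta$, and $K_0^{-1}\le|\theta|^af(\theta)\le K_0$ for a fixed $a\in[0,d)$.

A matrix indexed by $\Lambda$ is called Toeplitz if its $(s,t)$ entry depends only on the lag $s-t$. Let $\omega(k)$ be the number of pairs in $\Lambda^2$ with lag $k$. Let $\mathcal P$ replace each entry of a matrix by the mean of the entries with the same lag. Define
$$S=N^{-1}X^*X,\qquad \hat R_T=\mathcal P(S),\qquad \mathcal E(\tilde R)=\big(\mathbb E\operatorname{err}(\tilde R)^2\big)^{1/2}.$$
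The window enters through
$$\kappa_T=\max_{t\in\Lambda}\sum_{s\in\Lambda}\frac1{\omega(s-t)}.$$
We also use a local version $\kappa_T'\ge\kappa_T$, in which $\omega(s-t)$ is replaced by
$$\omega'(s,t)=\#\{z\in\mathbb Z^d:\ |z|\le c_0T,\ s+z\in\Lambda,\ t+z\in\Lambda\}.$$

**Main results.**

**Theorem 2.1.** *Under A1–A4, $\mathcal E(\hat R_T)\gtrsim\sqrt{\kappa_T/N}$. If $a\le1$, then also*
$$\mathcal E(\hat R_T)\lessapprox\sqrt{\kappa_T/N}+\kappa_T/N.$$

Call a polytope *balanced* if every linear functional with a unique minimizer on it also has a unique maximizer. Equivalently, $\Omega$ and $-\Omega$ have the same normal fan. Centrally symmetric polytopes are balanced. A polygon is balanced exactly when each side has a parallel side. A *lattice polytope* has its vertices in $\mathbb Z^d$.

**Proposition 2.2.** *(a) For every window, $\kappa_T'\lesssim T^{d-1}$. Both $\kappa_T$ and $\kappa_T'$ have order $\log^dT$ for the cube $[0,1]^d$, order $T^{(d-1)/2}$ for the ball $B(0,1)$, and order $T^{d-1}$ for the simplex $\{z\ge0:\sum z_j\le1\}$.*

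*(b) Let $\Omega$ be a lattice polytope. If it is balanced, then $\kappa'_T\lesssim\log^KT$. Otherwise $\kappa_T\ge T$.*

For $a>1$, no window permits a polylogarithmic sample size.

**Theorem 2.3.** *Under A1–A4 with $a>1$, we have $\mathcal E(\hat R_T)^2\gtrsim T^{(a-1)/(2a)}/N$.*

**Theorem 2.4.** *Under A1–A4 with $\Omega=[0,1]^d$, let $\gamma=\max(0,\,a-1,\,2a-4)$. Then*
$$\sqrt{T^\gamma/N}\lesssim\mathcal E(\hat R_T)\lessapprox\sqrt{T^\gamma/N}.$$

**Remark 2.1.** The lower bounds in these three theorems also hold in probability. If one of them tends to infinity, so does $\operatorname{err}(\hat R_T)$ in probability; see Section 4.1.5.

Combining these statements answers our question for lattice polytopes.

**Corollary 2.5.** *Let $\Omega$ be a lattice polytope. If $a\le1$ and $\Omega$ is balanced, there is $K$ such that $\operatorname{err}(\hat R_T)\to0$ in probability whenever $N\ge\log^KT$. In every other case there is $c>0$ such that $\operatorname{err}(\hat R_T)\to\infty$ in probability whenever $N\le T^c$.*

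The two obstructions are of different kinds. Let $R_0$ be the Toeplitz matrix with spectral density $|\theta|^{-a}$. For known $a$, consider the weighted least squares estimator in the style of Anderson [1],
$$\check R_T=\operatorname*{argmin}_{G\text{ Toeplitz}}\|R_0^{-1/2}(S-G)R_0^{-1/2}\|_F .$$

**Theorem 2.6.** *Assume A1–A4, with any $a\in[0,d)$.*

*(a) $\mathcal E(\check R_T)\lessapprox\sqrt{\kappa_T'/N}+\kappa_T'/N$.*

*(b) If $N\ge\kappa_T\log T$, every estimator $\tilde R$ satisfies $\sup_f\mathcal E(\tilde R)\gtrsim\sqrt{\kappa_T/N}$, where the supremum is over the densities in A4.*

Thus, for $N\ge\kappa_T\log T$ and up to logarithms, $\hat R_T$ is minimax on every convex window when $a\le1$. The estimator $\check R_T$ is minimax for every $a$ on the ball, the simplex and all balanced lattice polytopes.

## 3. Applications to whitening

As in [13], compare the whitened sample covariance matrix with its ideal version:
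$$\tilde S=|\Lambda|^{-1}X\tilde R^{-1}X^*,\qquad S^w=|\Lambda|^{-1}C_N^{1/2}ZZ^*C_N^{1/2}.$$

**Corollary 3.1.** *Assume A1–A4 and $N\asymp|\Lambda|$. Almost surely $(1-o(1))S^w\le\tilde S\le(1+o(1))S^w$ in each of the following cases:*

1. *$\tilde R=\hat R_T$, the window is arbitrary, and $a\le1$;*
2. *$\tilde R=\hat R_T$, the window is the cube, and $a<2+d/2$;*
3. *$\tilde R=\check R_T$, with any window and any $a<d$.*

*Proof.* In each case $\mathcal E(\tilde R)\lesssim T^{-c}$ for some $c>0$. Fact (P1) below and the Borel–Cantelli lemma give $\varepsilon:=\operatorname{err}(\tilde R)\to0$ almost surely. Finally, $(1+\varepsilon)^{-1}S^w\le\tilde S\le(1-\varepsilon)^{-1}S^w$ when $\varepsilon<1$. ∎

In these cases the limiting spectral distribution and the limits of spiked eigenvalues are those of $S^w$. Below the threshold of Theorem 2.4, the whitening may not even be defined.

**Corollary 3.2.** *For the cube, if $a>1$ and $N=o(T^\gamma)$, then $\hat R_T$ has a negative eigenvalue with probability bounded away from zero.*

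*Proof.* Section 4.4.2 and polarization give a deterministic $u$ with $u^*Ru=1$ and $\operatorname{Var}(u^*\hat Ru)\to\infty$. By (P1), the centred variable $u^*\hat Ru-1$ has bounded kurtosis. By the Paley–Zygmund inequality, its negative part exceeds a fixed multiple of its standard deviation with probability bounded below. ∎

For the complex Gaussian free field ($a=2$, $d\ge3$) on a cube, about $T$ rows are needed. If $d\ge5$, $a>2+d/2$ and $C_N=I$, there is a range $T^d\ll N\ll T^{2a-4}$. In this range the raw matrix $S$ is ratio consistent, while the ratio error of its diagonal average diverges.

**Open questions.** We have not determined the exponent of $\hat R_T$ on the ball or the simplex for $a>1$, nor the best exponent in Theorem 2.3. The lower bound on $\kappa_T$ for the ball uses that the radius is an integer. Its order for a typical real radius is a lattice point problem that we leave open.

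## 4. Proof of main results

### 4.1. Proof of Theorem 2.1

#### 4.1.1. Probabilistic preliminaries

Let $c_n$, $1\le n\le N$, be the eigenvalues of $C_N$. For independent centred circular Gaussian vectors $x,y$, write
$$\langle\Phi(x,y)\rangle=N^{-1}\sum_{n}c_n\Phi(x_n,y_n),$$
where the $(x_n,y_n)$ are independent copies of $(x,y)$. Then $S$ has the law of $\langle xx^*\rangle$ with $\operatorname{Cov}x=R$. We use four standard facts.

**(P1)** A Gaussian polynomial $Y$ of degree at most two with values in a normed space satisfies $(\mathbb E\|Y\|^p)^{1/p}\lesssim p\,\mathbb E\|Y\|$ [6, Section 3.2]. Hence it suffices to bound first moments. Moreover, $\mathbb E\max\|Y\|\lessapprox\max\mathbb E\|Y\|$ for any family of $T^{O(1)}$ such polynomials.

**(P2)** The expected norm of a linear function of a centred Gaussian vector increases with its covariance, by Jensen's inequality.

**(P3)** If $x,y$ both have covariance $R$ and $\Phi$ is linear, then
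$$\mathbb E\|\Phi(\langle xx^*\rangle-R)\|\le2\,\mathbb E\|\Phi\langle xy^*\rangle\|.$$
This follows from Jensen's inequality, because $xx^*-yy^*$ has the law of $xy^*+yx^*$.

**(P4)** For independent standard Gaussians $g_i$ and $n_1\times n_2$ matrices $A_i$, we have [14, Theorem 4.1.1]
$$\mathbb E\Big\|\sum g_iA_i\Big\|\lesssim\sqrt{\log(n_1+n_2)}\,\max\Big(\Big\|\sum A_iA_i^*\Big\|,\Big\|\sum A_i^*A_i\Big\|\Big)^{1/2}.$$

The two square roots in the maximum are the norms of the block row and the block column formed by the $A_i$. So (P4) can be applied twice, as in [9, 2]. For standard $x,y$ and dimensions $T^{O(1)}$, this and A3 give
$$\mathbb E\Big\|\Big\langle\sum_{i,j}x_i\bar y_jA_{ij}\Big\rangle\Big\|\lessapprox\sqrt{v_1/N}+v_2/N.\tag{1}$$
Here $v_1=\max(\|\sum A_{ij}A_{ij}^*\|,\|\sum A_{ij}^*A_{ij}\|)$, and $v_2$ is the larger of the norms of the block matrices $(A_{ij})$ and $(A_{ji})$.

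Put $\delta=\sqrt{\kappa/N}+\kappa/N$ and $(x\star y)(k)=\sum_{s-t=k}x_s\bar y_t$.

**Lemma 4.1.** *Let $\Lambda_1,\Lambda_2$ be lattice translates of $\Lambda$, and let $\omega_{12}(k)$ count the pairs in $\Lambda_1\times\Lambda_2$ with lag $k$. Let $x,y$ be supported on $\Lambda_1,\Lambda_2$, with covariances at most $\alpha^2I$ and $\beta^2I$. If $U\subset\Lambda_1$, $V\subset\Lambda_2$ and $|\psi|\le\varepsilon/\omega_{12}$ on $U-V$, then*
$$\mathbb E\Big\|\big(\psi(s-t)\langle x\star y\rangle(s-t)\big)_{s\in U,t\in V}\Big\|\lessapprox\varepsilon\alpha\beta\,\delta.$$

*Proof.* Set $\psi=0$ outside $U-V$. After enlarging $U,V$ and translating, all four sets equal $\Lambda$. By (P2) and scaling, we may take $x,y$ standard and $\varepsilon=1$.

Let $J_k$ be the indicator matrix of lag $k$, and apply (1) with $A_{st}=\psi(s-t)J_{s-t}$. We have
$$\sum A_{st}A_{st}^*\le\sum_kJ_kJ_k^*/\omega(k)\le\kappa I,$$
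and likewise in the other order. The block matrices are $\sum\psi(k)J_k\otimes J_k$ and $\sum\psi(k)J_k^{\mathsf T}\otimes J_k$. Their absolute row and column sums are at most $\kappa$. Thus $v_1,v_2\le\kappa$. ∎

#### 4.1.2. Geometry of the lags

Let $\mathcal K=T\Omega-T\Omega$ and $L_k=T\Omega\cap(T\Omega+k)$. Then $L_k\ne\emptyset$ for $k\in\mathcal K$, and $\omega(k)=|L_k\cap\mathbb Z^d|$ for integer $k$. Convexity gives
$$L_{(1-\lambda)k+\lambda k'}\supset(1-\lambda)L_k+\lambda L_{k'},\qquad 0\le\lambda\le1.\tag{2}$$
If a convex body $L$ contains a ball of radius $\varrho\ge\sqrt d$, then
$$|L\cap\mathbb Z^d|=(1+O(1/\varrho))\operatorname{vol}L.\tag{3}$$
Indeed, the union of the unit cubes centred at its lattice points lies between the dilates of $L$ by $1\pm\sqrt d/(2\varrho)$ about the centre of the ball.

Define the depth of a lag and the boundary layers by
$$h(k)=1+\operatorname{dist}(k,\partial\mathcal K),\qquad\Lambda^h=\{s\in\Lambda:\operatorname{dist}(s,\partial(T\Omega))\le h\}.$$

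**Lemma 4.2.** *Let $s,t\in\Lambda$, let $k,k'\in\Lambda-\Lambda$, and let $h,\rho,\ell\ge1$.*

*(a) Both $s$ and $t$ lie in $\Lambda^{h(s-t)}$. A cube of side $\rho$ contains $O(h\rho^{d-1})$ points of $\Lambda^h$.*

*(b) $\omega'(s,t)\gtrsim h(s-t)^d$.*

*(c) If $|k-k'|\le\ell$, then $|\omega(k)-\omega(k')|\lesssim\dfrac{\ell}{\ell+h(k)}\max(\omega(k),\omega(k'))$.*

*Proof.* (a) If $B(s,\varrho)$ or $B(t,\varrho)$ lies in $T\Omega$, then $B(s-t,\varrho)\subset\mathcal K$. This gives the first claim. From any point of $\Lambda^h$, some step of length $2\sqrt d\,h$ along a coordinate axis leaves $T\Omega$. Each lattice line parallel to that axis contains $O(h)$ points with this property.

(b) Write $k=(1-\lambda)k''$ with $k''\in\partial\mathcal K$. Then $\lambda\gtrsim(h(k)-1)/T$. By (2), $L_k$ contains a translate of $\lambda T\Omega$, hence a ball of radius $\gtrsim h(k)-1$. For $k=s-t$, shrink $L_k$ towards $s$ by the factor $c_0/\operatorname{diam}\Omega$ and apply (3). When the depth is bounded, use $\omega'\ge1$ instead.

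(c) We may assume $h(k)\ge K\ell$ with $K$ large. Then $k'=(1-\lambda)k+\lambda k''$ with $k''\in\mathcal K$ and $\lambda\lesssim\ell/h(k)$. By (2), $\operatorname{vol}L_{k'}\ge(1-\lambda)^d\operatorname{vol}L_k$. Exchange $k$ and $k'$, and apply (3) to both sets. ∎

#### 4.1.3. Reduction to finite differences

The scales $\rho,\rho'$ now run over the powers of two in $[1,T]$. Let $R_\rho$ be the Toeplitz matrix with density $\mathbf 1\{|\theta|_\infty\le\pi/\rho\}$.

**Lemma 4.3.** *We have $R\le K\sum_\rho\rho^aR_\rho$. For $h\ge1$, the restriction of $R_\rho$ to $\Lambda^h$ has norm $O(h/\rho)$.*

*Proof.* The density of the sum is $\gtrsim T^a(1+T|\theta|)^{-a}$, which dominates $f$ up to a constant on $|\theta|\ge1/T$.

For the remaining frequencies, take a smooth compactly supported $\chi$ equal to 1 on $\Omega$. A vector $u$ on $\Lambda$ satisfies $u=u\chi(\cdot/T)$, and the Fourier transform of $\chi(\cdot/T)$ is $O(T^d(1+T|\zeta|)^{-2d})$. By the Cauchy–Schwarz inequality,
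$$\sup_{|\theta|\le1/T}|\hat u(\theta)|^2\lesssim T^d\int|\hat u(\zeta)|^2(1+T|\zeta|)^{-a}d\zeta.$$
Since $\int_{|\theta|\le1/T}f\lesssim T^{a-d}$, the first claim follows.

The density of $R_\rho$ is at most $K|\hat\mu|^2$, where $\mu$ is the uniform distribution on $\{0,\dots,\rho-1\}^d$. The matrix with density $|\hat\mu|^2$ has entries between $0$ and $\rho^{-d}\mathbf 1\{|s-t|_\infty<\rho\}$. Lemma 4.2(a) bounds its row sums on $\Lambda^h$ by $Kh/\rho$. ∎

Write $\partial_pg=g(\cdot+p)-g$. Fix an integer $m\ge1$ and put $b=\min(a,2m)$. Call a finitely supported function $G$ on $\mathbb Z^d$ *$\rho$-smooth of size $\eta$* if $\|\partial_p^jG\|\le\eta\rho^{-j}$ for all coordinate unit vectors $p$ and $0\le j\le m$. For such $G$ and any real $\rho\ge1$,
$$\|R^{-1/2}G|_\Lambda\|^2=\sup_u\frac{|u^*G|^2}{u^*Ru}\le\int\frac{|\hat G|^2}{f}\lesssim\eta^2\rho^{-b},\tag{4}$$
because $1/f\lesssim\rho^{-b}(1+\rho|\theta|)^{2m}$.

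Given nonzero $p_1,\dots,p_m\in\mathbb Z^d$, let $\bar U$ be the set of $s$ such that $s+\sum_{i\in I}p_i\in\Lambda$ for all $I\subset\{1,\dots,m\}$. Let $U$ be the set of $s\in\Lambda$ with $\Lambda\cap B(s,c_0T)\subset\bar U$. Define
$$\Delta g=(\partial_{p_1}\cdots\partial_{p_m}g)|_U,\qquad|\Delta|=\max_i|p_i|.$$
Let $\mathcal D_m$ consist of these operators, for $U\ne\emptyset$, together with the identity, for which we put $|I|=T$. It has $T^{O(1)}$ elements.

**Lemma 4.4.** *For every matrix $G$ indexed by $\Lambda$,*
$$\|R^{-1/2}GR^{-1/2}\|\lesssim\log^2T\max_{\Delta,\Delta'\in\mathcal D_m}(|\Delta||\Delta'|)^{-b/2}\|\Delta G\Delta'^*\|.$$

*Proof.* For a vector $g$ on $\Lambda$, let $\eta=\max_\Delta|\Delta|^{-b/2}\|\Delta g\|$. It suffices to prove $\|R^{-1/2}g\|\lesssim\eta\log T$, and to apply this on each side of $G$. We use one-sided kernels, as in Rychkov's extension operator [12].

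Take a finite smooth partition of unity on $\Omega$ subordinate to balls of radius $c_0$. It suffices to treat $\chi(\cdot/T)g$ for one member $\chi$, supported in $B(z_1,c_0)$. Put $B=B(z_0-z_1,c_0)$. By A1 and convexity,
$$s+\lambda B\subset T\Omega\qquad\text{for }s\in\Lambda\cap TB(z_1,3c_0),\quad0\le\lambda\le T.\tag{5}$$

Fix a smooth bump $\varphi\ge0$ supported in $B$. Let $A_\rho g(s)$ be the mean of $g(s+p)$ with weights proportional to $\varphi(p/\rho)$, and let $D_\rho=I-A_\rho$. We use scales from a large constant $\rho_0$ up to $\rho_1\asymp T$, a sufficiently small multiple of $T$. Extend $g$ by zero. Telescoping the powers $D_\rho^{m+1}$ gives
$$g=D_{\rho_0}D_{\rho_0}^mg+\sum_{\rho_0\le\rho<\rho_1}(A_\rho-A_{2\rho})\sum_{j=0}^mD_\rho^jD_{2\rho}^{m-j}g+A_{\rho_1}\sum_{j=0}^mD_{\rho_1}^jg.$$

Multiply by $\chi(\cdot/T)$ and evaluate on $\Lambda$. Up to sign, $D_\rho^jD_{2\rho}^{m-j}g$ is a mean of functions $\partial_{p_1}\cdots\partial_{p_m}g$ with $p_i\in\rho B\cup2\rho B$. These functions are evaluated only on $\Lambda\cap TB(z_1,2c_0)$, which lies in the corresponding set $U$ by (5). We may therefore replace each of them by $\Delta g$ extended by zero, whose norm is $\lesssim\eta\rho^{b/2}$.

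The $j$th differences of the kernel of $A_\rho$ have $\ell^1$ norm $O(\rho^{-j})$. Hence the term of scale $\rho$ agrees on $\Lambda$ with a $\rho$-smooth function of size $O(\eta\rho^{b/2})$. The same holds for the first term because $\rho_0$ is constant, and for the last because $\|g\|\le\eta T^{b/2}$. By (4), each of the $O(\log T)$ terms contributes $O(\eta)$. ∎

Let $E^{\rho,\rho'}=\mathcal P\langle xy^*\rangle$, where $x,y$ have covariances $R_\rho,R_{\rho'}$. Facts (P1)–(P3) and Lemmas 4.3 and 4.4 with $m=1$ give
$$\mathcal E(\hat R)\lessapprox\max_{\rho,\rho'}\ \max_{\Delta,\Delta'\in\mathcal D_1}\frac{(\rho\rho')^{a/2}}{(|\Delta||\Delta'|)^{\min(a,2)/2}}\,\mathbb E\|\Delta E^{\rho,\rho'}\Delta'^*\|.\tag{6}$$

#### 4.1.4. The upper bound

**Proposition 4.5.** *For $\Delta,\Delta'\in\mathcal D_1$,*
$$\mathbb E\|\Delta E^{\rho,\rho'}\Delta'^*\|\lessapprox\delta\,\min\Big\{1,\Big(\frac{|\Delta||\Delta'|}{\rho\rho'}\Big)^{1/2}\Big\}.$$

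*Proof.* The bound $\delta$ follows from Lemma 4.1 and $\|\Delta\|\le2$. It settles the case $\Delta=\Delta'=I$.

Let $\Delta,\Delta'$ have steps $p,q$. Taking adjoints if necessary, assume $|p|\le|q|$. Extend $x,y$ by zero. For $i,j\in\{0,1\}$ and a lag $k$ occurring in the matrix, put
$$x^i=x(\cdot+ip),\quad y^j=y(\cdot+jq),\quad k_{ij}=k+ip-jq,\quad w_{ij}=1/\omega(k_{ij}).$$
Put also $w_{\bullet j}=\min_iw_{ij}$ and $w_{\bullet\bullet}=\min_jw_{\bullet j}$. The entry at lag $k$ is the average $\langle\cdot\rangle$ of the following expression, evaluated at $k$:
$$\begin{aligned}\sum_{i,j}(-1)^{i+j}w_{ij}\,x^i\star y^j={}&\sum_{i,j}(-1)^{i+j}(w_{ij}-w_{\bullet j})\,x^i\star y^j\\&+\sum_j(-1)^j(w_{\bullet j}-w_{\bullet\bullet})\,(x^0-x^1)\star y^j\\&+w_{\bullet\bullet}\,(x^0-x^1)\star(y^0-y^1).\end{aligned}\tag{7}$$

We first note that
$$\|\operatorname{Cov}(x^0-x^1)\|\lesssim|p|/\rho,\qquad\|\operatorname{Cov}(y^0-y^1)\|\lesssim|q|/\rho'.\tag{8}$$
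Indeed, on $\Lambda\cap(\Lambda-p)$ the vector $x^0-x^1$ is stationary, with density $|e^{ip\cdot\theta}-1|^2\mathbf 1\{|\theta|_\infty\le\pi/\rho\}\lesssim|p|/\rho$. Its two remaining parts are signed translates of restrictions of $x$ to subsets of $\Lambda^{|p|}$, so Lemma 4.3 applies.

Split $x^0-x^1$ into its parts on $\Lambda$ and on $(\Lambda-p)\setminus\Lambda$, and split $y^0-y^1$ in the same way. Every term of (7) then falls under Lemma 4.1 with $\Lambda_1=\Lambda-ip$ and $\Lambda_2=\Lambda-jq$, for which $1/\omega_{12}=w_{ij}$.

*Third line.* By (8), it contributes $\lessapprox\delta(|p||q|/\rho\rho')^{1/2}$.

*First line.* Divide the lags into $O(\log T)$ classes on which $|p|+h(k_{ij})\asymp h$. On one class, Lemma 4.2(c) gives $0\le w_{ij}-w_{\bullet j}\lesssim w_{ij}|p|/h$. By Lemma 4.2(a), we may replace $x$ and $y$ by their restrictions to $\Lambda^{Kh}$. By Lemma 4.3, the class contributes
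$$\lessapprox\delta\,\frac{|p|}h\Big(\frac h\rho\Big)^{1/2}\Big(\frac h{\rho'}\Big)^{1/2}\le\delta\Big(\frac{|p||q|}{\rho\rho'}\Big)^{1/2}.$$

*Second line.* Use classes on which $|q|+h(k)\asymp h$. There $0\le w_{\bullet j}-w_{\bullet\bullet}\lesssim w_{\bullet j}|q|/h$. All four lags $k_{ij}$ have depth $O(h)$, so $y$ may be restricted to $\Lambda^{Kh}$. The class contributes
$$\lessapprox\delta\,\frac{|q|}h\Big(\frac{|p|}\rho\Big)^{1/2}\Big(\frac h{\rho'}\Big)^{1/2}\lesssim\delta\Big(\frac{|p||q|}{\rho\rho'}\Big)^{1/2}.$$

Finally, suppose that $\Delta'=I$ and $\Delta$ has step $p$. Only $j=0$ occurs. We obtain the first line of (7), together with the term $w_{\bullet0}(x^0-x^1)\star y$. The latter contributes $\lessapprox\delta(|p|/\rho)^{1/2}\le\delta(|p|T/\rho\rho')^{1/2}$. ∎

For $a\le1$ we have $\min(1,z^{1/2})\le z^{a/2}$. So (6) and Proposition 4.5 give $\mathcal E(\hat R)\lessapprox\delta$.

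#### 4.1.5. The lower bound

For deterministic $u,v$ we have $v^*\mathcal P(xy^*)u=y^*\mathcal P(uv^*)x$. Since $\sum c_n^2\ge N$,
$$N\,\mathbb E|v^*(\hat R-R)u|^2\ge\|R^{1/2}\mathcal P(uv^*)R^{1/2}\|_F^2=:\sigma^2(u,v).\tag{9}$$
In particular,
$$N\mathcal E(\hat R)^2\ge\frac{\sigma^2(u,v)}{u^*Ru\;v^*Rv}.\tag{10}$$

Let $u$ be the coordinate vector at a point $t$ attaining $\kappa$. Since $R\ge K^{-1}I$,
$$\sigma^2(u,v)\gtrsim\|\mathcal P(uv^*)\|_F^2=\sum_s|v_s|^2/\omega(s-t).$$
Sum (9) over the columns $v$ of $R^{-1/2}$, and use $(R^{-1})_{ss}\ge1/r_0$. This gives $N\,\mathbb E\|R^{-1/2}(\hat R-R)u\|^2\gtrsim\kappa$. As $u^*Ru=r_0\lesssim1$, Theorem 2.1 is proved. ∎

Every lower bound on $\mathcal E(\hat R)$ in this paper comes from this computation or from (10). In both cases we bound the mean of a nonnegative Gaussian polynomial $Q\le\operatorname{err}(\hat R)^2$ of degree four. The Carbery–Wright inequality [4] states that $\mathbb P(Q\le\varepsilon\,\mathbb EQ)\lesssim\varepsilon^{1/4}$. This proves Remark 2.1.

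### 4.2. Proof of Proposition 2.2

(a) Fix $t$. By Lemma 4.2(a), there are $O(hT^{d-1})$ points $s$ with $h(s-t)\le h$. Summing over dyadic $h$ with Lemma 4.2(b) gives $\kappa'\lesssim T^{d-1}$.

For the simplex, $\omega(s-0)=1$ at every point with $\sum s_j=T$. Hence $\kappa\gtrsim T^{d-1}$.

For the cube, $\omega(k)=\prod_j(T+1-|k_j|)$ and $\omega'(s,t)\asymp\omega(s-t)$. This gives the order $\log^dT$.

For the ball, $h(s-t)\le h$ implies $|s+t|^2\le4T^2-|s-t|^2\le4Th$. By Lemma 4.2(a), there are $O(h(hT)^{(d-1)/2})$ such $s$, so $\kappa'\lesssim T^{(d-1)/2}$. Conversely, the hyperplanes $s_1=\pm T$ each contain one point of $\Lambda$. Every lag with $k_1=2T-1$ therefore has $\omega(k)\le2$. Take $t=(-T,0,\dots,0)$, and sum over the $\asymp T^{(d-1)/2}$ points with $s_1=T-1$.

(b) If $\Omega$ is not balanced, some functional is minimized on $T\Omega$ at a single vertex $t$ and maximized along an edge. That edge contains at least $T$ lattice points $s$, and each has $\omega(s-t)=1$.

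Now let $\Omega$ be balanced. Then $T\Omega$, $-T\Omega$ and $\mathcal K$ have the same integer facet normals $\nu_1,\dots,\nu_J$. The $j$th *slack* of a point $z$ in one of these polytopes is the maximum of $\nu_j$ on the polytope minus $\nu_j\cdot z$. Fix $s,t\in\Lambda$. Let $\ell_j$ be the slacks of $k=s-t$ in $\mathcal K$, which are integers, and put
$$W=\{y:|\nu_j\cdot y|\le\ell_j\text{ for all }j\}.$$
We claim that $\omega'(s,t)\gtrsim|W\cap\mathbb Z^d|$.

Each vertex of $\mathcal K$ is a sum of vertices of $T\Omega$ and $-T\Omega$ with the same normal cone. Their $j$th slacks are both zero or both of order $T$. Taking convex combinations gives $k=z+z'$ with $z\in T\Omega$ and $z'\in-T\Omega$, each having $j$th slack at least $\varepsilon\ell_j$ for every $j$. Here $\varepsilon>0$ is fixed. In particular $z\in L_k$.

Choose rapidly increasing constants $H_0\ll\dots\ll H_{J+1}$. Some interval $(H_i,H_{i+1}]$ contains no $\ell_j$. Call $j$ small if $\ell_j\le H_i$, and let $V$ be the rational subspace orthogonal to the $\nu_j$ with $j$ small.

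Since $s,z\in L_k$, we have $|\nu_j\cdot(s-z)|\le\ell_j$. So the projection $z^*$ of $z$ on $s+V$ is within $O(H_i)$ of $z$. It follows that
$$z^*+\tfrac\varepsilon2(W\cap V)\subset L_k.$$
Indeed, the constraints with $j$ small hold on all of $s+V$, and the others hold because $\ell_j>H_{i+1}$.

Shrink this set towards $s$ by the factor $c_0/\operatorname{diam}\Omega$. It still has a large inradius in $s+V$, so the argument for (3) gives $\omega'(s,t)\gtrsim\operatorname{vol}_V(W\cap V)$, read as 1 if $V=\{0\}$. On the other hand, $W\cap\mathbb Z^d$ lies in $O(1)$ cosets of $V$. Each contains at most $|2W\cap V\cap\mathbb Z^d|\lesssim\operatorname{vol}_V(W\cap V)$ of its points. This proves the claim.

Group the lags according to the dyadic sizes of all their slacks, with zero as a separate size. The class of $k$ lies in $k+W$. By the claim, each class contributes $O(1)$ to the sum defining $\kappa'$. There are $O(\log^JT)$ classes. ∎

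### 4.3. Proof of Theorem 2.3

The proof looks at the boundary opposite a flat part of the window. If it is pointed, $\kappa$ is large. If it is flat too, the two boundary layers carry too much low frequency energy.

Take a ball in $\Omega$ touching $\partial\Omega$, and regard its outer unit normal $\nu$ at the contact point as vertical. For $z\in T\Omega$, let $h^+(z)$ and $h^-(z)$ be the distances to the upper and lower horizontal supporting hyperplanes. Note that $h^+(s)+h^-(t)$ depends only on $s-t$.

Fix a large constant $H$, and let $\Sigma^\pm=\{z\in T\Omega:h^\pm(z)=2H\}$. A *disc* is a horizontal ball of dimension $d-1$. By the choice of $\nu$, the section $\Sigma^+$ contains a disc of radius $\gtrsim\sqrt T$. Joining points to $Tz_0$, which is at distance $\asymp T$ from both hyperplanes, gives two facts.

**(F1)** Every point of $T\Omega$ with $h^\pm\le2H$ is within $O(1)$ of $\Sigma^\pm$.

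**(F2)** Suppose $T\Omega$ contains a disc of radius $\varrho\to\infty$ on which $h^+$ is bounded. Then it contains the coaxial cylinder of radius $\varrho/2$ and any fixed height below the disc. The same holds above the disc if $h^-$ is bounded.

Put $w=T^{1/(2a)}$, so that $w=o(\sqrt T)$ and $\sqrt T/w=w^{a-1}=T^{(a-1)/(2a)}$.

**Case 1: $\Sigma^-$ contains no disc of radius $w$.** By John's theorem, $\Sigma^-$ lies in a vertical slab of width $O(w)$. The caps $\{h^\pm\le H\}$ have inradius $\gtrsim H$. The upper cap has volume $\gtrsim|\Sigma^+|$, where $|\Sigma^+|$ is the $(d-1)$-dimensional volume. By (3), there is $t\in\Lambda$ with $h^-(t)\le H$, and there are $\gtrsim|\Sigma^+|$ points $s\in\Lambda$ with $h^+(s)\le H$.

A pair $(s',t')$ with lag $s-t$ has $h^+(s'),h^-(t')\le2H$. By (F1), $s'$ lies within $O(1)$ of $\Sigma^+$, and in a vertical slab of width $O(w)$. Such a slab contains a fraction $O(w/\sqrt T)$ of a horizontal convex body of inradius $\gtrsim\sqrt T$. Hence $\omega(s-t)\lesssim|\Sigma^+|w/\sqrt T$. So $\kappa\gtrsim\sqrt T/w$, and Theorem 2.1 applies.

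**Case 2: $\Sigma^-$ contains a disc of radius $w$.** By (F2), $T\Omega$ contains cylinders of radius $w/2$ and height $H$ just below $\Sigma^+$ and just above $\Sigma^-$. Choose $k_0\in\mathbb Z^d$ that carries the lower one to within $\sqrt d$ of the upper one. Then $L=L_{k_0}$ contains a cylinder of radius $w/3$ and height $H/2$. Moreover, $h^+\le6H$ on $L$ and $h^-\le6H$ on $L-k_0$.

Let $W=L-L$. The centroid $z$ of $L$ satisfies $z+W/(d+1)\subset L$. Rounding it gives $s_0\in\mathbb Z^d$ with $s_0+4\varepsilon W\subset L$, where $\varepsilon=1/(8d+8)$. Put $t_0=s_0-k_0$ and $Y=\varepsilon W\cap\mathbb Z^d$. By (3), $|Y|\asymp\operatorname{vol}W$.

Fix an integer $m\ge a/2$, and $p\in\mathbb Z^d$ with $\lambda:=-p\cdot\nu>12H$. By (F2), the points $s_0+jp$ and $t_0-jp$ lie in $T\Omega$ for $0\le j\le4m$. Taking midpoints shows that $s_0+Y+Y+jp$ and $t_0+Y+Y-jp$ lie in $\Lambda$ for $0\le j\le2m$. Define
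$$v=\sum_{i=0}^m(-1)^i\binom mi\mathbf 1_{s_0+Y+ip},\qquad u=\sum_{j=0}^m(-1)^j\binom mj\mathbf 1_{t_0+Y-jp},\qquad y=\mathbf 1_{t_0+Y+Y-2mp}.$$
Both $|e^{ip\cdot\theta}-1|^{2m}f(\theta)$ and $1/f$ are bounded. Therefore
$$u^*Ru,\quad v^*Rv,\quad\|R^{-1/2}y\|^2\ \lesssim\ |Y|.\tag{11}$$

Let $x$ be the indicator of $s_0+W+B(0,w)$, convolved on $\mathbb Z^d$ with a smooth probability kernel supported in $B(0,w)$, and restricted to $\Lambda$. Then $x\ge0$, and $x=1$ on $\Lambda\cap(s_0+W)$. Since $W$ contains the unit ball and a disc of radius $w/3$, the set $W+B(0,2w)$ is covered by $O(w)$ translates of $KW$. So (4) gives
$$\|R^{-1/2}x\|^2\lesssim w^{1-a}|Y|.\tag{12}$$

Consider the entry of $\mathcal P(xy^*)$ at $(s+ip,\,t-jp)$, where $s\in s_0+Y$ and $t\in t_0+Y$. If $i+j<2m$, then
$$h^+(s+ip)+h^-(t-jp)\le12H+(2m-1)\lambda<2m\lambda.$$
Since $h^-\ge2m\lambda$ on the support of $y$, this entry is zero.

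If $i=j=m$, the lag is $k=s-t+2mp$. Each pair $(s+z,\,t+z-2mp)$ with $z\in Y$ contributes 1, so the entry is at least $|Y|/\omega(k)$. To bound $\omega(k)$, note that $k-k_0\in KW$ and $k_0+W\subset\mathcal K$. Thus $k'=k_0-(k-k_0)/K$ lies in $\mathcal K$, and $k_0=(k+Kk')/(K+1)$. By (2), $L_k$ lies in a translate of $(K+1)L$. Hence $\omega(k)\lesssim|Y|$.

It follows that
$$|Y|^2\lesssim|v^*\mathcal P(xy^*)u|\le\sigma(u,v)\,\|R^{-1/2}x\|\,\|R^{-1/2}y\|.$$
With (10)–(12), this gives $N\mathcal E(\hat R)^2\gtrsim w^{a-1}$. ∎

### 4.4. Proof of Theorem 2.4

On the cube, $\mathcal P$ is a tensor product of one-dimensional averages. In one dimension, let $E_{\xi,\eta}(k)$ be the mean of $e^{is\xi-it\eta}$ over $0\le s,t\le T$ with $s-t=k$. Choose representatives with $|\xi-\eta|\le\pi$, and put $\zeta=\eta+\lambda(\xi-\eta)$. Summing a geometric series gives
$$E_{\xi,\eta}(k)=\frac{i(\xi-\eta)}{e^{i(\xi-\eta)}-1}\int_0^1e^{ik\zeta}\,e^{i(T+1)\phi_\pm}\,d\lambda\qquad(\pm k\ge0),\tag{13}$$
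with $\phi_+=\xi-\zeta$ and $\phi_-=\zeta-\eta$. The prefactor has modulus between $1$ and $\pi/2$.

#### 4.4.1. The upper bound

By symmetry we may assume $\rho\ge\rho'$. We prove that, for $\Delta,\Delta'\in\mathcal D_1$,
$$\mathbb E\|\Delta E^{\rho,\rho'}\Delta'^*\|\lessapprox N^{-1/2}\,|\Delta||\Delta'|\,\rho^{-1/2}\rho'^{-3/2}.\tag{14}$$

A difference with step $p$ is a sum of $|p|_1$ unit differences along a path inside the cube. So we may take each operator to be the identity or a unit difference on its full domain.

The matrix is then $(g(s-t))$, where $g$ is defined on a box of lags, and its norm is at most $\sup_\theta|\hat g(\theta)|$. As in [13, 16], we discretize the frequency. By Bernstein's inequality, the supremum is comparable to a maximum over $O(T^d)$ points. Thus (P1) reduces (14) to a bound on $\mathbb E|\hat g(\theta)|^2$ for fixed $\theta$.

This variance is $N^{-2}\sum c_n^2$ times a product of $d$ factors. A coordinate carrying $j\in\{0,1,2\}$ differences gives the factor
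$$V_j=\int_{|\xi|\le\pi/\rho}\int_{|\eta|\le\pi/\rho'}\Big|\sum_{k=-T}^{T-j}e^{-ik\theta}\,\partial_1^jE_{\xi,\eta}(k)\Big|^2d\eta\,d\xi,$$
where $\theta$ is now a scalar. Measure distances on the circle, and put $F=(T^{-1}+|\xi-\theta|+|\eta-\theta|)^{-1}$. Then
$$\int_0^1\frac{d\lambda}{T^{-1}+|\zeta-\theta|}\lesssim F\log T,\qquad\iint F^2\,d\xi\,d\eta\lesssim\log T.\tag{15}$$
To check the first bound, suppose first that $4|\xi-\eta|\le|\xi-\theta|+|\eta-\theta|$. The integrand is then $O(F)$. Otherwise the integral is $O(\min(T,\log T/|\xi-\eta|))$, which suffices.

Summing (13) over each half-line and using (15) gives $V_0\lessapprox1$. For $j\ge1$, the differences insert in (13) a factor of modulus at most
$$|\zeta|^j\lesssim\rho'^{1-j}\big(|\zeta-\theta|+|\xi-\theta|+1/\rho\big).$$
The sum over each half-line is therefore $\lessapprox\rho'^{1-j}(1+F/\rho)$. The only term involving both half-lines is the second difference centred at zero. It is a difference of two first differences, so it is $O(1/\rho')$. Hence
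$$V_j\lessapprox\rho'^{2-2j}\Big(\frac1{\rho\rho'}+\frac1{\rho^2}\Big)\lesssim\rho^{-1}\rho'^{1-2j},\qquad j=1,2.$$
Each of $V_2$, $V_1^2$, $T^{-2}V_1$ and $T^{-4}$ is thus $\lessapprox\rho^{-1}\rho'^{-3}$. These cover all choices of the two operators, which proves (14).

For $a\le1$, the upper bound is Theorem 2.1. For $1\le a\le2$, take the geometric mean of Proposition 4.5 and (14) with weights $2-a$ and $a-1$. The right side of (6) is then
$$\lessapprox N^{-1/2}\max(\rho/\rho')^{(a-1)/2}\le N^{-1/2}T^{(a-1)/2}.$$
For $a\ge2$, inserting (14) in (6) gives
$$N^{-1/2}\max\rho^{(a-1)/2}\rho'^{(a-3)/2}\le N^{-1/2}T^{\gamma/2}.$$

#### 4.4.2. The lower bound

For $a\le1$, use Theorem 2.1. Otherwise fix an integer $m\ge a/2$, and let $u_1(t)=(-1)^t\binom mt$ on $\{0,\dots,T\}$. Put $u=u_1\otimes\mathbf 1^{\otimes(d-1)}$ and $v=v_1\otimes\mathbf 1^{\otimes(d-1)}$, where $v_1$ is either $u_1$ or its reflection. Since $|\theta_1|^{2m}f(\theta)$ is bounded, $u^*Ru$ and $v^*Rv$ are $O(T^{d-1})$.

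With $\epsilon_\xi=(e^{is\cdot\xi})_{s\in\Lambda}$, we have
$$\sigma^2(u,v)=\iint f(\xi)f(\eta)\,|v^*\mathcal P(\epsilon_\xi\epsilon_\eta^*)u|^2\,d\xi\,d\eta.$$
Restrict the integral to $|\xi_j|,|\eta_j|\le1/T$ for $j\ge2$. Each such coordinate contributes to $|v^*\mathcal P(\epsilon_\xi\epsilon_\eta^*)u|$ the factor $|\sum_se^{is\xi_j}||\sum_te^{it\eta_j}|\asymp T^2$. Write $E=E_{\xi_1,\eta_1}$, and let $\Phi=\sum_{s,t}v_1(s)E(s-t)u_1(t)$ be the first factor. Then (10) gives
$$N\mathcal E(\hat R)^2\gtrsim T^{2(d-1)}\iint f(\xi)f(\eta)\,|\Phi|^2\,d\xi\,d\eta,\tag{16}$$
where the integral is over the restricted set.

*The longest lags.* Take $v_1(s)=u_1(T-s)$. By (13),
$$|\Phi|\ge\Big|\int_0^1e^{-i\zeta}(1-e^{-i\zeta})^{2m}d\lambda\Big|.$$
The right side is continuous and independent of $T$. At $\xi_1=0$ it is asymptotic to $\eta_1^{2m}/(2m+1)$ as $\eta_1\to0$. So $|\Phi|\gtrsim1$ when $|\xi_1|\le1/T$ and $\eta_1$ lies in a suitable fixed interval. The right side of (16) is then
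$$\gtrsim T^{2(d-1)}\,T^{a-d}\,T^{1-d}=T^{a-1}.$$

*The shortest lags.* Take $v_1=u_1$ and $\xi_1,\eta_1=O(1/T)$. Up to sign, $\Phi$ is the centred difference of order $2m$ of $E$ at zero. By (13), every centred second difference of $E$ away from zero is $O(T^{-2})$. Hence
$$\Phi=-\binom{2m-2}{m-1}\big(E(1)-2E(0)+E(-1)\big)+O(T^{-2}).$$
Summing the identity
$$x_{t+1}\bar y_t+x_t\bar y_{t+1}=x_t\bar y_t+x_{t+1}\bar y_{t+1}-(x_{t+1}-x_t)(\bar y_{t+1}-\bar y_t)$$
with $x_t=e^{it\xi_1}$ and $y_t=e^{it\eta_1}$ gives
$$E(1)-2E(0)+E(-1)=T^{-1}\big(2E(0)-1-e^{iT(\xi_1-\eta_1)}\big)+O(T^{-2}).$$
When $T(\xi_1-\eta_1)$ is near $2\pi$, the last bracket is near $-2$, so $|\Phi|\gtrsim1/T$. The right side of (16) is then
$$\gtrsim T^{2(d-1)}\,T^{2(a-d)}\,T^{-2}=T^{2a-4}.\qquad∎$$

### 4.5. Proof of Theorem 2.6

By A4, $K_0^{-1}R_0\le R\le K_0R_0$. We may therefore normalize errors by $R_0$ instead of $R$.

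(a) Let $(F_\beta)$ be a Frobenius orthonormal basis of $\{R_0^{-1/2}GR_0^{-1/2}:G\text{ Toeplitz}\}$ consisting of Hermitian matrices. The normalized error of $\check R$ is the orthogonal projection of $R_0^{-1/2}(S-R)R_0^{-1/2}$ on this space. By (P3) and (P2), it suffices to bound $\sum_\beta\langle y^*F_\beta x\rangle F_\beta$ for standard $x,y$.

In (1) we have $v_1=\|\sum F_\beta^2\|$. The block matrices are $\sum F_\beta\otimes F_\beta$ and $\sum F_\beta^{\mathsf T}\otimes F_\beta$, so $v_2\le v_1$ by the Cauchy–Schwarz inequality. It remains to show that $v_1\lessapprox\kappa'$.

Let $G=R_0^{1/2}(\sum g_\beta F_\beta)R_0^{1/2}$, with independent standard complex Gaussians $g_\beta$. This matrix is Toeplitz. Lemma 4.4 with $m\ge a/2$, together with (P1), gives
$$v_1\le\mathbb E\Big\|\sum g_\beta F_\beta\Big\|^2\lessapprox\max_{\Delta,\Delta'\in\mathcal D_m}(|\Delta||\Delta'|)^{-a}\,\big(\mathbb E\|\Delta G\Delta'^*\|\big)^2.$$

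Let $\bar\Delta,\bar\Delta'$ be the same differences on the larger sets $\bar U\supset U$ and $\bar U'\supset U'$. For the identity, both sets are $\Lambda$. Then
$$\|\bar\Delta R_0\bar\Delta^*\|\lesssim\sup_\theta|\theta|^{-a}\min(1,|\Delta||\theta|)^{2m}\le|\Delta|^a,$$
while for the identity Lemma 4.3 gives $\|R_0\|\lessapprox T^a$.

Write $\bar\Delta G\bar\Delta'^*=(\psi(s-t))$, and let $\bar\omega(k)$ count the pairs in $\bar U\times\bar U'$ with lag $k$. For every value of $(g_\beta)$,
$$\sum_k\bar\omega(k)|\psi(k)|^2=\|\bar\Delta G\bar\Delta'^*\|_F^2\lessapprox(|\Delta||\Delta'|)^a\sum_\beta|g_\beta|^2.$$
So the Gaussian vector $(\sqrt{\bar\omega(k)}\,\psi(k))_k$ has covariance of norm $\lessapprox(|\Delta||\Delta'|)^a$. By (P2), we may replace it by a vector with independent coordinates of that variance.

For $s\in U$ and $t\in U'$, the definition of these sets gives $\bar\omega(s-t)\ge\omega'(s,t)$. Fact (P4), applied to the lag indicator matrices on $U\times U'$, now yields
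$$\big(\mathbb E\|\Delta G\Delta'^*\|\big)^2\lessapprox(|\Delta||\Delta'|)^a\kappa'.$$
This proves (a).

(b) Let $t$ attain $\kappa$, and let $u$ be its coordinate vector. Choose $\mathcal A\subset(\Lambda-t)\setminus\{0\}$ with $\mathcal A\cap-\mathcal A=\emptyset$ and $\sum_{k\in\mathcal A}1/\omega(k)\asymp\kappa$. For $\vartheta\in\mathbb R^{\mathcal A}$ and a small constant $c$, put
$$\alpha_k=\frac c{\sqrt{N\omega(k)}},\qquad\phi_\vartheta(\theta)=2\sum_{k\in\mathcal A}\alpha_k\vartheta_k\cos(k\cdot\theta),\qquad f_\vartheta=|\theta|^{-a}+\phi_\vartheta.$$
Then $f_\vartheta$ satisfies A4 whenever $\|\phi_\vartheta\|_\infty\le\tau:=\frac12(\pi\sqrt d)^{-a}$.

For standard Gaussian $\vartheta$, discretization gives $\mathbb E\|\phi_\vartheta\|_\infty\le Kc\sqrt{\kappa\log T/N}\le\tau/4$. The map $\vartheta\mapsto\|\phi_\vartheta\|_\infty$ has a bounded Lipschitz constant. Hence the compactly supported prior with density proportional to
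$$e^{-|\vartheta|^2/2}\,(\tau-\|\phi_\vartheta\|_\infty)_+^2$$
has Fisher information matrix at most $KI$.

The data are a function of $N$ independent rows with covariance $R_\vartheta\ge K^{-1}I$. Their Fisher information in a direction $\zeta$ is therefore at most
$$N\|R_\vartheta^{-1/2}(\partial_\zeta R_\vartheta)R_\vartheta^{-1/2}\|_F^2\lesssim N\sum_k\omega(k)\alpha_k^2\zeta_k^2\lesssim|\zeta|^2,$$
where $\partial_\zeta$ here denotes the directional derivative.

The van Trees inequality [15, Section 2.4] bounds the Bayes error matrix from below by the inverse of the sum of the prior information and the mean data information. Thus every estimator $\tilde\vartheta$ satisfies
$$\mathbb E(\tilde\vartheta-\vartheta)(\tilde\vartheta-\vartheta)^{\mathsf T}\ge K^{-1}I.$$

We have $R_\vartheta u=R_0u+\sum\vartheta_kg_k$, where the vectors $g_k$ have disjoint supports and $g_k(t+k)=\alpha_k$. As $R_0$ has a bounded diagonal, $\|R_0^{-1/2}g_k\|^2\gtrsim\alpha_k^2$. Project $\tilde Ru$ on this real affine space in the norm $\|R_0^{-1/2}\cdot\|$, and call the resulting parameter $\tilde\vartheta$. Under the prior,
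$$\mathbb E\operatorname{err}(\tilde R)^2\gtrsim\mathbb E\Big\|R_0^{-1/2}\sum_k(\tilde\vartheta_k-\vartheta_k)g_k\Big\|^2\gtrsim\sum_k\alpha_k^2\asymp\frac\kappa N.\qquad∎$$
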